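# BOUNDED ERROR FOR MULTILEVEL BOTTLENECK ASSIGNMENT ABOVE HALF DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Multilevel Bottleneck Assignment problem (MBA) with $n$ drivers and $m$ days, where the weights of two shifts of the same day differ by at most $\Delta$. Carraresi and Gallo gave the error bound $\Delta$ for the case in which any shift may follow any other. We require only that each shift be compatible with at least $d>n/2$ shifts of each adjacent day. For $n\ge4$, a polynomial algorithm then finds a roster whose workloads differ by $O(\Delta n/(2d-n))$, whatever the length of the horizon. The same quantity bounds the error. The bound on the difference of workloads is best possible up to an absolute constant, which in our proof is very large. The degree condition is also sharp: at $d=n/2$, no polynomial algorithm has error bounded by $\Delta$ times a polynomial in $n$, unless P = NP.

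## TABLE OF CONTENTS

1. Introduction
2. The multilevel model with a degree condition
3. Solutions stable under exchanges
4. An algorithm for dense MBA
5. The arc deletion algorithm

References

## 1. INTRODUCTION

A transit company that wants to share work evenly among its drivers cannot combine shifts freely. Rest rules, for example, forbid an early shift after a late one. Carraresi and Gallo (1980) modelled this by a graph with $m$ levels of $n$ weighted nodes, whose arcs join compatible shifts of consecutive days. A roster is a partition into $n$ paths, and the weight of the heaviest path is to be minimized.

Their main theorem concerns complete graphs between the levels. It bounds the error of a locally optimal roster by the largest range $\Delta$ of the weights in one level, so the error does not grow with the horizon. They point out that the theorem fails when arcs are missing, although their experiments show small errors in that case too.

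Later results mostly concern the two extremes. For complete graphs, Hsu (1984) and Coffman and Yannakakis (1984) obtained constant approximation ratios. Approximation schemes follow from Das and Wiese (2017) and Grage, Jansen and Klein (2019). Bérczi, Liu, Reis and Tarnawski (2026) proved an analogous additive bound for partitions into bases of a matroid; this includes the complete case, but does not cover general compatibility graphs. For arbitrary graphs, Dokka, Kouvela and Spieksma (2012) showed that the best polynomial ratio for three levels is 2, unless P = NP. Dokka and Goerigk (2019) showed that with $3u$ levels and weights 0 and 1 it is NP-hard to distinguish optimum 1 from optimum $u+1$. We know of no earlier error bound independent of $m$ under a degree condition weaker than completeness.

Here we determine how far the minimum degree $d$ can be lowered. For $n\ge4$ and every $d>n/2$, we find in polynomial time a roster whose workloads differ by at most
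$$C\,\frac{n}{2d-n}\,\Delta ,$$
where $C$ is an absolute constant. Thus 49 per cent of the possible arcs at every node may be forbidden, and the error is still $O(\Delta)$, uniformly in $n$ and $m$. The order of this bound on the workloads is optimal for every $n$ and $d$. At $d=n/2$ it is already NP-hard to guarantee an error of $n^c m^{1-\gamma}\Delta$, for any fixed $c\ge 0$ and $0<\gamma\le1$.

We also obtain error $O(\Delta)$, with a constant depending on the density, for random graphs of any fixed positive density. This holds with high probability when $n$ is large and $m$ is subexponential in $n$.

The constant $C$ and the exponent of the running time are far too large for practical use, and no experiments are reported. For $d\ge 3n/4$, however, a simple algorithm gives the bound $12\Delta$. The constant 1 of the complete case is not improved.

The method repeatedly exchanges the final parts of a heaviest and a lightest path. The comparison of these two paths comes from Carraresi and Gallo, and Bérczi et al. likewise rebalance a heaviest and a lightest basis. When arcs are missing, other paths must make room for the exchange. The theorem of Ergemlidze and Molla (2022) on cycle factors implies that, for fixed $d/n>1/2$ and large $n$, any permutation of the paths can be carried out in about $n/(2d-n)$ levels. That construction may disturb every path, whereas we must disturb only a bounded number. To do so we use groups generated by cyclic moves, as in the work of Yu and Rus (2012) on pebble motion. We also use the customary distinction between graphs with and without a sparse cut (see Komlós, Sárközy and Szemerédi, 1998).

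Section 2 contains the model and the negative results. Section 3 studies exchanges, and Section 4 gives the algorithm. The last section presents a subroutine which deletes arcs so that all remaining rosters admit the exchanges we need.

## 2. THE MULTILEVEL MODEL WITH A DEGREE CONDITION

Let $V_1,\dots,V_m$ be disjoint sets of $n$ nodes, the *levels*. Each node has a rational weight. For $k=1,\dots,m-1$, a bipartite graph $G_k$ joins $V_k$ to $V_{k+1}$; we refer to it as *stage* $k$. We write $d$ for an integer such that every $G_k$ has minimum degree at least $d$.

A *solution* $X$ consists of a perfect matching in each stage. One exists if $d\ge n/2$, by Hall's theorem. It defines $n$ disjoint paths, numbered $1,\dots,n$, with total weights $t_1,\dots,t_n$. Put
$$z(X)=\max_i t_i,\qquad \sigma(X)=\max_i t_i-\min_i t_i,\qquad \mu=\frac1n\sum_i t_i .$$
We call $\sigma(X)$ the *spread*. MBA asks for the minimum $z^*$ of $z(X)$. Since $\mu$ does not depend on $X$ and $z^*\ge\mu$,
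$$z(X)-z^*\le z(X)-\mu\le\sigma(X).\tag{2.1}$$
Let $\Delta$ be the largest difference between two weights in the same level. We assume $\Delta>0$, since otherwise every solution has spread zero.

We first show what cannot be achieved.

**PROPOSITION 1.** Let $n\ge2$, $n/2<d\le n$ and $m\ge n/(2d-n)$. There is an instance in which every solution satisfies
$$\sigma(X)\ge z(X)-\mu\ge\frac{n\Delta}{6(2d-n)} .$$

*Proof:* If $d=n$, give weight 1 to one node and weight 0 to the others.

Otherwise put $g=2d-n$ and $\ell=\lceil (n-d)/g\rceil\le m$. Divide each level into classes $A,B,U$ of sizes $n-d,\ n-d,\ g$. Include all arcs between consecutive levels except those joining an $A$ node and a $B$ node. The minimum degree is $d$. In the first $\ell$ levels give the three classes weights $1,0,\frac12$, and elsewhere use weight 0. Then $\Delta=1$ and $\mu=\ell/2$.

At most $g(\ell-1)<n-d$ paths visit $U$ in levels $2,\dots,\ell$. Hence some path stays in $A$ through the first $\ell$ levels, and $z(X)-\mu\ge\ell/2$. Finally, $\ell\ge\max\{1,(n/g-1)/2\}\ge n/(3g)$. //

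**PROPOSITION 2.** Fix $c\ge0$ and $0<\gamma\le1$. Unless P = NP, no polynomial algorithm guarantees $z(X)-z^*\le n^c m^{1-\gamma}\Delta$ on instances with $d=n/2$.

*Proof:* We use 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). Given are integers $a_1,\dots,a_{3h}$ strictly between $b/4$ and $b/2$, with sum $hb$. The question is whether they can be divided into $h$ sets of sum $b$.

Put $n=2h$, $M=2b(h+1)$ and $K=M^{\lceil (c+1)/\gamma\rceil}$. Number the nodes of each level $1,\dots,n$. For a set $S$ of $h$ indices, let $G(S)$ join $i$ to $j$ when both or neither belong to $S$. A *run on $S$* is a sequence of levels joined by $G(S)$, with weight 1 on $S$ and 0 elsewhere.

Let $I=\{1,\dots,h\}$ and $I'=\{1\}\cup\{h+2,\dots,2h\}$. The instance starts with a run of $2Kb$ levels on $I$. For each $j$ there follows a piece consisting of a run of $Ka_j$ levels on $I$, joined by $G(I')$ to a run of $Ka_j$ levels on $I'$. Each piece is entered through a complete stage. Thus $d=n/2$, $\Delta=1$ and $m=KM$.

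In piece $j$, one path (its *gainer*) receives $2Ka_j$, one path (its *loser*) receives 0, and all others receive $Ka_j$. Any two distinct paths can be given these roles. Therefore
$$t_i=\mu+K\Big(\pm b+\sum_{j:\ i\text{ gains}}a_j-\sum_{j:\ i\text{ loses}}a_j\Big),$$
where the first run gives the sign $+$ to $h$ paths and the sign $-$ to the others.

Given a partition, let the $i$-th minus path gain, and the $i$-th plus path lose, the pieces of the $i$-th set. All weights then equal $\mu$. Conversely, if all weights equal $\mu$, each minus path gains pieces of total size at least $b$. The sizes add up to $hb$, so these pieces form a partition.

Hence $z^*=\mu$ if a partition exists, and $z^*\ge\mu+K$ otherwise. Since $n^c m^{1-\gamma}<M^{c+1}K^{1-\gamma}\le K$, the algorithm would decide 3-Partition. //

**PROPOSITION 3.** Fix $0<\gamma<1/2$. Unless P = NP, no polynomial algorithm guarantees $z(X)-z^*<\Delta/5$ on instances with $m=3$ and $d\ge(1-\gamma)n$.

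*Proof:* For three levels with weights 0 and 1, deciding whether $z^*\le1$ is NP-hard (Dokka, Kouvela and Spieksma, 2012; Dokka and Goerigk, 2019, Proposition 2.3). Take such an instance and add 4 to each weight in its first level. Add equally many new nodes to the three levels, with weights $0,2,2$ respectively, adjacent to all nodes of the neighbouring levels. Add enough of them to obtain $d\ge(1-\gamma)n$.

A path of weight at most 5 that starts at an old node contains only old nodes. So the new optimum is at most 5 exactly when the old one is at most 1. The weights are integers and $\Delta\le5$, so an error below $\Delta/5$ is zero. //

## 3. SOLUTIONS STABLE UNDER EXCHANGES

Our main result is the following. Its proof is completed in Sections 4 and 5.

**THEOREM 1.** There are an absolute constant $C$ and a deterministic polynomial algorithm which, for every instance of MBA with $n\ge4$ and $d>n/2$, finds a solution $X$ with
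$$z(X)-z^*\le\sigma(X)\le C\,\frac{n}{2d-n}\,\Delta .$$

In particular, for fixed $n$ and weights in a fixed interval $[a,b]$ with $a>0$, the relative error is $O(1/m)$.

*Remark.* Carraresi and Gallo call a solution stable if $z$ cannot be lowered by changing one matching. Their proof uses the stronger ordering condition (3.3) of their paper, and their theorem should be read with that condition. Indeed, take complete stages, $n=3$, and weights $1,1,0$ in each level. The solution with all zeros on one path is stable and has $z=m$, while $z^*=\lceil 2m/3\rceil$. We avoid such ties by measuring progress with
$$\Phi(X)=\sum_i(t_i-\mu)^2 .$$

**DEFINITION.** Let $p\ne q$ be paths of $X$, let $r\ge2$, $L\ge1$, and $1\le k\le m-L-1$. An *$(r,L)$-exchange of $p$ and $q$ at level $k$* replaces $X$ by a solution in which:

- i) all paths are unchanged in levels $1,\dots,k$;
- ii) after level $k+L$, path $p$ follows the old path $q$, path $q$ follows the old path $p$, and all other paths are unchanged;
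- iii) at most $r$ paths are changed at all.

A solution is *$(r,L)$-stable* if no $(r,L)$-exchange lowers $\Phi$ by $\Delta^2$ or more.

**PROPOSITION 4.** Suppose $\sigma=\sigma(X)>3rL\Delta$. Let $p$ be a heaviest and $q$ a lightest path, and let $\delta_j$ be the weight of $p$ minus that of $q$ over the first $j$ levels. Let $k$ be the first index with $\delta_k\ge(\sigma-\Delta)/2$. Then $1\le k\le m-L-1$, and every $(r,L)$-exchange of $p$ and $q$ at level $k$ lowers $\Phi$ by at least $\Delta^2$.

*Proof:* We have $\delta_0=0$, $\delta_m=\sigma$ and $|\delta_j-\delta_{j-1}|\le\Delta$. Hence $k\ge1$ and $|\delta_k-\sigma/2|\le\Delta/2$. Also
$$(m-k)\Delta\ge\sigma-\delta_k\ge(\sigma-\Delta)/2>(L+1)\Delta .$$

Put $\bar t_p=t_q+\delta_k$, $\bar t_q=t_p-\delta_k$, and $\bar t_i=t_i$ otherwise. All these numbers lie in $[t_q,t_p]$. Replacing $t$ by $\bar t$ lowers $\Phi$ by $2\delta_k(\sigma-\delta_k)\ge(\sigma^2-\Delta^2)/2$.

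The weights after the exchange are $\bar t_i+e_i$, where $\sum e_i=0$, $|e_i|\le L\Delta$, and at most $r$ of the $e_i$ are nonzero. With $E=rL\Delta$,
$$2\sum_i(\bar t_i-\mu)e_i=2\sum_i\Big(\bar t_i-\frac{t_p+t_q}2\Big)e_i\le\sigma E,\qquad \sum_i e_i^2\le \frac{E^2}2 .$$
Since $\sigma>3E$ and $E\ge2\Delta$, the total decrease is at least
$$\frac{\sigma^2-\Delta^2}2-\sigma E-\frac{E^2}2\ge E^2-\frac{\Delta^2}2\ge\Delta^2 .\quad //$$

Every solution has $\Phi\le nm^2\Delta^2$. So, whenever the required exchanges exist, at most $nm^2$ of them lead to spread at most $3rL\Delta$. For high degrees they are easy to find.

**THEOREM 2.** If $d\ge3n/4$, every $(4,1)$-stable solution has spread at most $12\Delta$. A solution with spread at most $12\Delta$ can be found in polynomial time.

*Proof:* We construct a $(4,1)$-exchange for any $p,q,k$. Conditions i) and ii) prescribe a node of $V_k$ and a node of $V_{k+2}$ for each path. Join the path to the common neighbours of these two nodes. This gives a bipartite graph between the paths and $V_{k+1}$, with all degrees at least $2d-n\ge n/2$. The old solution matches every path except $p$ and $q$.

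Take an unmatched path $a$ and an unmatched node $v$. If either has an unmatched neighbour, the matching extends at once. Otherwise each has at least $n/2$ neighbours among fewer than $n$ matched pairs. So some matched pair $(b,v')$ has $a$ adjacent to $v'$ and $b$ adjacent to $v$, and the matching extends by moving $b$ alone. Two extensions give the exchange, and Proposition 4 applies. //

For lower degrees we describe exchanges by permutations. Let $u_j(a)$ be the node of path $a$ in $V_j$. Define a digraph $D_j$ on the paths by putting $a\to b$ when $u_j(a)$ is adjacent to $u_{j+1}(b)$. It has a loop at every vertex.

For a set $R$ of paths, let $\Pi_j(R)$ be the set of permutations $\pi$ of $R$ with $a\to\pi(a)$ in $D_j$ for all $a\in R$. It contains the identity and every directed cycle of $D_j[R]$. An interval $J$ of stages *generates $R$* if the sets $\Pi_j(R)$, $j\in J$, together generate the symmetric group on $R$.

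**PROPOSITION 5.** Let $p,q\in R$ be distinct and $|R|\le r$. If the stages $k,\dots,k+L$ contain $r!$ disjoint intervals that generate $R$, then there is an $(r,L)$-exchange of $p$ and $q$ at level $k$. For fixed $r$ it can be found in polynomial time, even if $R$ is not given.

*Proof:* Let $S_{k-1}=\{\mathrm{id}\}$ and $S_j=\{\pi\circ\tau:\pi\in\Pi_j(R),\ \tau\in S_{j-1}\}$. These sets form an increasing chain, which grows strictly at most $r!-1$ times. So in one of the intervals it does not grow at any stage. Its value there contains the identity and is closed under multiplication by a set of generators of the symmetric group. As the group is finite, this value is the whole group.

Thus $(p\ q)=\pi_{k+L}\circ\dots\circ\pi_k$ for some $\pi_j\in\Pi_j(R)$. For $a\in R$ and $k\le j\le k+L$, replace the arc $u_j(a)u_{j+1}(a)$ by $u_j(a)u_{j+1}(\pi_j(a))$. This is the exchange. To find it, compute the sets $S_j$ for every $R$ of size at most $r$ containing $p$ and $q$. //

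The next proposition will be used only for bounded $n$.

**PROPOSITION 6.** If $n\ge4$ and $d>n/2$, every single stage generates the set of all paths.

*Proof:* In $D_j$, every out-neighbourhood meets every in-neighbourhood. Hence $D_j$ is strongly connected, and each arc other than a loop lies on a cycle of length 2 or 3. The group generated by the cycles is therefore transitive.

It is also primitive. Otherwise it preserves a partition into at least two classes of equal size at least two. Some arc joins different classes, and a short cycle through that arc would have to move all points of both classes, which is impossible. By Jordan's theorem, a primitive group containing a transposition or a 3-cycle contains the alternating group (Dixon and Mortimer, 1996, Theorem 3.3A).

It remains to find a cycle of even length. Each vertex has at least $(n-1)/2$ out-neighbours besides itself. So if there is no 2-cycle, $D_j$ without its loops is a strongly connected tournament. Such a tournament has cycles of all lengths $3,\dots,n$ (Moon, 1966), including 4. //

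For large $n$ we choose $R$ at random. Call a set $W$ of paths *$\varepsilon$-linked at stage $j$* if for all $a,b\in W$, equal or not, at least $\varepsilon n^2$ pairs $(x,y)\in W^2$ satisfy $a\to x\to y\to b$ in $D_j$. We say that these pairs *connect* $a$ to $b$.

**PROPOSITION 7.** For each $0<\varepsilon<1$ there are integers $s$ and $n_0$ such that the following holds for $n\ge n_0$. Let at most ten sets of paths be given, each $\varepsilon$-linked at a specified stage, and let $p,q,x_0$ be any paths. Choose paths $x_1,\dots,x_{2s}$ independently and uniformly, and put $R=\{p,q,x_0,\dots,x_{2s}\}$. With probability at least $1/2$:

- a) for each given set $W$, its stage generates $R\cap W$;
- b) $R$ meets $W\cap W'$ whenever $W,W'$ are given sets with $|W\cap W'|\ge n/10$.

*Proof:* Fix a given set $W$ and two positions, possibly equal, in the list $p,q,x_0,\dots,x_{2s}$. Condition on their values $a,b$, and suppose these lie in $W$. At least $s-2$ of the pairs $(x_{2i-1},x_{2i})$ involve neither position. Each connects $a$ to $b$ independently with probability at least $\varepsilon$. Dividing these pairs into three groups, we see that fewer than three succeed with probability at most $3(1-\varepsilon)^{\lfloor (s-2)/3\rfloor}$.

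The probability that this happens for some $W$ and some positions, or that b) fails, is at most
$$30(2s+3)^2(1-\varepsilon)^{\lfloor (s-2)/3\rfloor}+100\,(9/10)^{2s}.$$
Choose $s$ to make this at most $1/4$. For $n\ge4(2s+3)^2$, with probability at least $3/4$ the paths $x_1,\dots,x_{2s}$ differ from each other and from $p,q,x_0$.

Suppose that none of these failures occurs. Let $W$ be a given set meeting $R$, and let $j$ be its stage. In $D=D_j[R\cap W]$, any $a$ is connected to any $b$ by three pairs consisting of six distinct vertices other than $a$ and $b$. So $D$ stays strongly connected after the deletion of any set $S$ of at most two vertices. The cycles avoiding $S$ then generate a group that fixes $S$ pointwise and is transitive on the rest. Thus the cycles of $D$ generate a 3-transitive group.

Taking $a=b$ gives a 3-cycle, so this group contains all 3-cycles and hence the alternating group. An arc $a\to b$ with $a\neq b$, together with a pair connecting $b$ to $a$, gives a 4-cycle, which is an odd permutation. This proves a). //

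Call a subgraph of a stage *$\varepsilon$-dense* if its two sides have equal size and, for some $\theta>0$:

- all its degrees are at least $\theta$;
- any two sets of at least $\theta$ nodes on opposite sides are joined by at least $\varepsilon n^2$ of its arcs.

**PROPOSITION 8.** An $\varepsilon$-dense subgraph has a perfect matching. If a solution matches its two sides to each other, the paths through it form an $\varepsilon$-linked set at that stage.

*Proof:* Let the sides have size $N$. If there is no perfect matching, Hall's theorem gives nonempty sets $S,S'$ on opposite sides, with no arc between them and $|S|+|S'|>N$. By the degree condition both have size at most $N-\theta$. Then both have size greater than $\theta$, a contradiction.

Let $W$ be the set of paths through the subgraph, $j$ its stage, and $a,b\in W$. The sets $\{u_j(x):x\in W,\ a\to x\}$ and $\{u_{j+1}(y):y\in W,\ y\to b\}$ have at least $\theta$ nodes each. Every arc between them gives a different connecting pair. //

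**THEOREM 3.** Fix $0<\varepsilon<1$. If $n\ge n_0(\varepsilon)$ and every $G_k$ is $\varepsilon$-dense, a solution with spread at most $C(\varepsilon)\Delta$ can be found in polynomial time.

*Proof:* Take $s$ from Proposition 7, and put $r=2s+3$ and $L=2\,r!$. A solution exists by Proposition 8. For any solution and any $p,q$, Propositions 7 and 8 (with $x_0=p$) show that each stage generates the random set $R$ with probability at least $1/2$. So among any $L+1$ stages, some $R$ is generated by at least $r!$ of them. Propositions 4 and 5 give the result with $C(\varepsilon)=3rL$. //

*Remark.* Let each arc be present independently with a fixed probability $\rho>0$. Take $\theta=\rho n/2$ and $\varepsilon=\rho^3/8$. By Chernoff's inequality, all stages are $\varepsilon$-dense except with probability at most
$$m\big(2ne^{-\rho n/8}+4^ne^{-\rho^3n^2/32}\big).$$
Outside this event, and for large $n$, Theorem 3 holds for every choice of weights. Neither this bound nor that of Theorem 1 is claimed for the heuristic of Carraresi and Gallo.

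## 4. AN ALGORITHM FOR DENSE MBA

Fix $\varepsilon=10^{-6}$. Take $s$ and $n_0\ge10^6$ as in Proposition 7. For $n\ge n_0$ and $d>n/2$, put
$$r=2s+3,\qquad g=\min\{2d-n,\lfloor\varepsilon n\rfloor\},\qquad T=\lceil 8\,r!\,n/g\rceil,\qquad L=5T+3 .$$

A *witness* for stage $k$ is a pair of sets $Y\subseteq V_k$, $Y'\subseteq V_{k+1}$, both of size $\lceil n/2\rceil$, joined by fewer than $\varepsilon n^2$ arcs. Suppose that, for some solution, the set of all paths is not $\varepsilon$-linked at stage $k$, and let $a,b$ violate the definition. Then any subsets of size $\lceil n/2\rceil$ of $\{u_k(x):a\to x\}$ and $\{u_{k+1}(y):y\to b\}$ form a witness.

Such a stage consists of two nearly complete halves, possibly with few arcs between them. A small random set of paths is then unlikely to contain a cycle meeting both halves. We deal with this by *forcing* some paths to pass from one half to the other. A single such path will suffice to connect the halves.

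Call a stage *split* if a witness for it has been recorded. The *segments* are the intervals $\{5j-4,\dots,5j\}$ contained in $\{1,\dots,m-1\}$. Call a family of sets of paths *connected* if we obtain a connected graph by joining the members that share at least $n/10$ paths. The next proposition is proved in Section 5.

**PROPOSITION 9.** Let $n\ge n_0$ and $d>n/2$, and let witnesses be given for any set of split stages. In polynomial time one can construct spanning subgraphs $H_k\subseteq G_k$, each with a perfect matching and with $H_k=G_k$ at unsplit stages, having the following property.

Let $X$ be a solution in the graphs $H_k$, with the digraphs $D_k$ formed from these graphs. Suppose that the set of all paths is $\varepsilon$-linked at every unsplit stage. Then for each segment $J$ there are two connected families, possibly equal, such that:

- a) their union has at most ten members, each $\varepsilon$-linked at a stage of $J$;
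- b) every path is covered by at least one of the families;
- c) at least $g/4$ paths are covered by both.

The algorithm has two phases. The first finds a solution in the reduced graphs. The second improves it, and returns to the first whenever it finds a new witness.

```
Procedure BALANCE
begin
     mark all stages as unsplit;
  1: {First Phase}
     construct H_1,..,H_(m-1) by Proposition 9;
     X := any solution in these graphs;
  2: {Second Phase}
     if the set of all paths is not ε-linked at some unsplit stage then
        record a witness, mark that stage as split, and go to 1;
     if σ(X) ≤ 3rLΔ then return X;
     choose p, q, k as in Proposition 4;
     perform an (r,L)-exchange of p and q at level k in the graphs H;
     go to 2
end.
```

*Proof of Theorem 1:* Suppose first that $4\le n<n_0$. By Propositions 5 and 6, all $(n,n!)$-exchanges exist and can be found. Proposition 4 then gives spread at most $3n_0\,n_0!\,\Delta$ in polynomial time.

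For $n\ge n_0$ we use BALANCE. We must show that the exchange in the second phase exists. The $5T+4$ stages $k,\dots,k+L$ contain $T$ segments. Choose $x_0,\dots,x_{2s}$ independently and uniformly, and put $R=\{p,q,x_0,\dots,x_{2s}\}$.

Consider one of these segments, $J$, with its two families. With probability at least $g/(4n)$, both families cover $x_0$. Given any such $x_0$, the conclusions of Proposition 7 hold with probability at least $1/2$.

In that event the group generated by the stages of $J$ contains the symmetric group on $R\cap W$ for every member $W$ of either family. These sets cover $R$. Their intersection graph is connected: Proposition 7 b) connects the sets within each family, and $x_0$ joins the two families. Symmetric groups on two intersecting sets generate the symmetric group on the union. Hence $J$ generates $R$.

The expected number of segments that generate $R$ is thus at least $Tg/(8n)\ge r!$. Some $R$ attains this number, and Proposition 5 finds the exchange.

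The first phase is run at most $m$ times. By Proposition 4, each run is followed by at most $nm^2$ exchanges. Since $r$ is an absolute constant, the running time is polynomial. Finally, $L\le48\,r!\,n/g$ and $g\ge\varepsilon(2d-n)/2$, so the output satisfies
$$\sigma(X)\le3rL\Delta\le\frac{288\,r\,r!}{\varepsilon}\cdot\frac{n}{2d-n}\,\Delta .$$
Together with (2.1), this proves the theorem. //

*Remark.* For a fixed ratio $1/2<d/n<1$, Proposition 3 shows that the error $O(\Delta)$ has the best order possible in polynomial time, unless P = NP. As $d/n$ approaches $1/2$, Proposition 1 shows that the factor $n/(2d-n)$ is needed for the spread. We do not know whether it is also needed for $z(X)-z^*$.

## 5. THE ARC DELETION ALGORITHM

We now prove Proposition 9. Each split stage will be reduced to two disjoint $\varepsilon$-dense subgraphs, its *blocks*, and a few isolated *fixed arcs*. An unsplit stage is left unchanged and counts as one block. Recall that $1\le g\le\varepsilon n$.

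**Step 1. The two halves.** Let $Y,Y'$ be the witness of a split stage $k$. Define the *initial pairs*
$$(A_0,A_0')=(Y,\ V_{k+1}\setminus Y'),\qquad (B_0,B_0')=(V_k\setminus Y,\ Y').$$
Since $d\ge|A_0'|$, each node of $A_0$ has at least as many neighbours in $Y'$ as non-neighbours in $A_0'$. So fewer than $\varepsilon n^2$ arcs are missing between $A_0$ and $A_0'$. Counting at the nodes of $B_0'$ gives the same bound for the second pair.

A node with fewer than $n/4$ neighbours in its own initial pair misses at least $n/5$ arcs there. Each of the four sets therefore contains at most $5\varepsilon n$ such nodes. Each of these nodes has more than $n/4$ neighbours in the other initial pair. Move them all to the other pair, and call the resulting pairs $(A,A')$ and $(B,B')$.

Put $\beta=|A|-|A'|=|B'|-|B|$. Exchanging the letters $A$ and $B$ throughout if necessary, we have
$$0\le\beta\le1+10\varepsilon n\le11\varepsilon n .$$

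**Step 2. Reserving transfers.** A *forward transfer* is one of the following operations:

- i) moving to $B$ a node of $A$ that has at least $n/30$ neighbours in $B'$;
- ii) moving to $A'$ a node of $B'$ that has at least $n/30$ neighbours in $A$;
- iii) fixing an arc between $A$ and $B'$ and removing its ends from these sets.

The conditions refer to the sets at the end of Step 1. Each operation lowers $|A|-|A'|$ by one. *Backward transfers* are defined by exchanging the letters, and raise this difference by one. Write $a^+=\max\{a,0\}$.

*Claim.* We can reserve $g+\beta$ forward and $(g-\beta)^+$ backward transfers at every split stage, so that the transfers of one stage involve disjoint sets of nodes, and reserved arcs of consecutive stages have no common node.

Consider the forward direction at one stage. Let $\varphi_1$ and $\varphi_2$ be the numbers of nodes eligible for i) and ii). If $\varphi_1+\varphi_2\ge g+\beta$, reserve $g+\beta$ of these nodes. Otherwise reserve them all. We then still need $y=g+\beta-\varphi_1-\varphi_2$ arcs.

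In the graph between the unreserved nodes of $A$ and of $B'$, the degrees on the two sides are at least $d-|A'|-\varphi_2$ and $d-|B|-\varphi_1$, respectively. These two numbers add up to
$$2d-n+\beta-\varphi_1-\varphi_2\ge y .$$
So one of them is at least $y/2$. Both sides have at least $n/3$ nodes, so the graph has at least $yn/6$ arcs. Its degrees are below $n/30$. By König's edge colouring theorem it has a matching with at least $5y$ arcs.

The backward direction is treated in the same way, with $-\beta$ in place of $\beta$. It uses only nodes of $B\cup A'$, so it does not interfere with the forward direction of the same stage.

Now go through all pairs (stage, direction) that need arcs, in nondecreasing order of $y$. When a pair is reached, at most four pairs at adjacent stages have been treated, and each has reserved at most $y$ arcs. Each such arc meets at most one arc of the present matching. So at least $y$ arcs remain available. This proves the claim.

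**Step 3. Two options.** Let $F$ consist of $\beta$ of the reserved forward transfers. Let $F'$ consist of the other $g$ forward transfers, $(\beta-g)^+$ members of $F$, and all $(g-\beta)^+$ backward transfers. Since
$$g+(\beta-g)^+-(g-\beta)^+=\beta ,$$
performing either $F$ or $F'$ gives each pair two sides of equal size. Each option has at most $\max\{\beta,2g\}\le11\varepsilon n$ transfers.

Once an option is performed, the blocks are the subgraphs of $G_k$ induced by the two pairs. The graph $H_k$ consists of the blocks and the fixed arcs.

Each side of a block differs from the corresponding initial set by at most $21\varepsilon n$ nodes. Hence:

- each side has at least $0.49n$ nodes;
- all degrees in a block are at least $n/30-21\varepsilon n\ge n/40$;
- at most $43\varepsilon n^2$ arcs are missing from a block.

As $1/1600-43\varepsilon\ge\varepsilon$, the blocks are $\varepsilon$-dense with $\theta=n/40$. By Proposition 8, $H_k$ has a perfect matching. Moreover, in any solution in the reduced graphs, the paths through each of these blocks form an $\varepsilon$-linked set. At unsplit stages this holds by hypothesis.

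For a segment $J$, the members of the two families will be the sets of paths through its blocks. This gives a). No path uses fixed arcs at two consecutive stages, which gives b). It remains to choose the options and the division into families so that c) holds.

**Step 4. Choosing the options.** Use $F$ at every split stage that is not the middle of a segment. Consider a segment $J=\{k-2,\dots,k+2\}$. Call two blocks of consecutive stages of $J$ *close* if they share at least $n/10$ nodes. They then share at least $n/10$ paths in every solution.

Take a block and an adjacent stage of $J$. At least $0.49n-11\varepsilon n\ge0.48n$ nodes of the block lie in blocks of that stage. So the block is close to at least one of them. If it is close to only one, it shares at least $0.38n$ nodes with that one.

It follows that every component of the closeness graph contains a block of each stage of $J$. Hence this graph is either connected, or has two components, each with exactly one block of every stage.

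If stage $k$ is unsplit, the graph is connected. If stage $k$ is split and one of its options makes the graph connected, choose that option. In both cases let each family consist of the path sets of all blocks of $J$. Then c) follows from b).

Suppose now that both options give two components. Passing from one option to the other changes each side of a block by at most $22\varepsilon n$ nodes, so blocks sharing $0.38n$ nodes remain close. The components are therefore the same for both options, when blocks are identified by their letters. Colour one component red and the other blue. These give the two families.

We also colour the nodes of $V_k$ and $V_{k+1}$. A node of $V_k$ that lies in a block of stage $k-1$ takes the colour of that block. Any other node of $V_k$ is an end of a fixed arc of stage $k-1$. By Step 2, the other end of this arc lies in a block of stage $k-2$, and the node takes the colour of that block. Colour $V_{k+1}$ in the same way from stages $k+1$ and $k+2$. These colours do not depend on the option at stage $k$. Every path through a node visits a block of that node's colour.

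A *conflict* is a node lying in a block of stage $k$ of the opposite colour, or a fixed arc of stage $k$ whose ends have different colours. A path containing a conflict visits blocks of both colours, and no path contains more than two conflicts.

Consider one of the $g$ forward transfers in $F'\setminus F$. The option $F$ does not touch its nodes.

- If the transfer moves a node, that node lies in blocks of different colours under $F$ and $F'$. So it is a conflict under one of the options.
- If the transfer fixes an arc, its ends lie in blocks of different colours under $F$. Either one end is a conflict under $F$, or the two ends have different colours and the arc is a conflict under $F'$.

Different transfers give different conflicts. So one of the two options has at least $g/2$ conflicts, and we choose it. Every solution in the reduced graphs uses all nodes and all fixed arcs. Hence at least $g/4$ of its paths visit blocks of both colours, which proves c).

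The construction uses only degree counts, sorting, set intersections and bipartite matchings, so it takes polynomial time. //
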